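# Learning Price Quickly and Slope Slowly: Cournot Markets with Private Beliefs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Firms with convex costs and bounded outputs repeatedly supply a market whose demand is random and unknown. Each keeps moving averages of the price and of its slope, starting from its own prior and using its own weights. The weights may depend on history, but are of the same order across firms. We show that if slopes are revised much more slowly than prices, then all beliefs converge almost surely to a common steady state. Mean inverse demand need only have a continuous negative derivative, and steady states must be finite in number. The limit is a Cournot-Nash equilibrium when profits are concave in own output. With small private experiments, observing the realized price suffices. When price and slope are revised at one speed, we determine exactly which twice continuously differentiable demand curves guarantee convergence for all such weights and all nondecreasing convex costs.

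*Key words:* learning, Cournot oligopoly, private beliefs, two time scales, stochastic approximation, aggregative games.

*JEL classification:* C72, D83, L13.

## 1. INTRODUCTION

A finite set $I$ of $n$ firms sells one good. Firm $i$ produces $q_i$ at cost $c_i(q_i)$. Total supply $Q=\sum_i q_i$ fetches a random price with mean $P(Q)$. At a Cournot-Nash equilibrium,

$$P(Q)+P'(Q)q_i\in\partial c_i(q_i)\quad\text{for all } i\in I. \tag{1}$$

The rest of the market enters (1) only through two numbers, the mean price and its slope. Flåm and Sandsmark (2000) built a learning process on this fact. A firm that believes the two numbers to be $p=(a,b)$ supplies the quantity $q_i(p)$ that solves

$$a+bq_i\in\partial c_i(q_i). \tag{2}$$

It then moves its belief toward what it observes. A belief $p$ is a *steady state* if $p=(P(Q),P'(Q))$ with $Q=\sum_i q_i(p)$. Steady states correspond one to one to solutions of (1). If each firm's profit is concave in its own output, they correspond to the Cournot-Nash equilibria.

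Flåm and Sandsmark proved convergence under three restrictions. All firms share one prior and one sequence of weights. Demand satisfies a divergence condition, which they verify for concave $P$. And the slope is observed. The first restriction keeps the process in the plane, where Poincaré-Bendixson theory applies. As they point out, it is severe, and without it the system has dimension $2n$. So their question remains: *can firms that share neither beliefs nor weights learn to satisfy* (1), *whatever the curvature of demand?*

We give two answers. Both allow arbitrary priors and private, history-dependent weights, provided the ratios between different firms' weights stay bounded.

* *If slopes are learned more slowly than prices, curvature is irrelevant.* Beliefs converge almost surely whenever outputs are bounded, costs are convex, $P'$ is continuous and negative, and steady states are finite in number (Theorem 1). The slope need not be observed (Corollary 1).
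* *If both are learned at one speed, curvature is decisive.* For twice continuously differentiable $P$, convergence holds for all such weights and all industries with nondecreasing convex costs if and only if a firm's marginal revenue, wherever it is nonnegative, does not rise with its rivals' output (Theorem 2).

Earlier results on simple adjustment rules restrict the shape of the game. This is true of the classical stability theory (Hahn, 1962; al-Nowaihi and Levine, 1985). Thorlund-Petersen (1990), Kukushkin (2004) and Dubey, Haimanko and Zapechelnyuk (2006) use monotone best replies. Learning from payoffs alone converges under monotonicity of the game (Bravo, Leslie and Mertikopoulos, 2018), and has been analyzed under potential or complementarity structure (Bervoets, Bravo and Faure, 2020). Wu, Amin and Ozdaglar (2022) combine a public Bayesian belief with strategy revision, assuming that revision converges when the belief is fixed. Random search rules need no such structure in generic finite games (Germano and Lugosi, 2007), but they are of a different kind.

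The closest recent work is Ghosh (2026), following Elkind, Ghosh and Goldberg (2024). Ghosh proves convergence of continuous best-response dynamics, with unequal constant speeds, for isoelastic demand and for aggregative games whose best replies obey certain slope bounds. He shows that cycles occur beyond such bounds, and that varying speeds can destroy convergence by letting players take turns. Theorem 1 concerns a different rule. It needs no bounds on best replies and tolerates varying speeds. It also covers markets whose unique equilibrium is unstable under best-response dynamics (Section 4.2).

Several ingredients are borrowed. The reduction of (1) to a one-parameter family of concave programs is in the spirit of Murphy, Sherali and Soyster (1982). The use of two time scales follows Borkar (1997), and the passage to continuous paths follows Benaïm (1996) and Borkar (1998). With private weights, however, the slow system still has dimension $n$, and it is in general neither cooperative nor competitive. The main step is Lemma 4, which shows that it converges all the same. The device of following extreme values recalls Grossberg (1978), whose consensus theorem requires monotone feedback. Lemma 4 allows the feedback to be any continuous function of a monotone aggregate.

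Section 2 describes the process and proves the main theorem. Section 3 treats learning at one speed. Section 4 gives examples, and Section 5 goes beyond markets.

## 2. REPEATED INTERACTION WITH PRIVATE BELIEFS

Firm $i$ chooses output in $X_i=[l_i,u_i]$, where $0\le l_i<u_i<\infty$. Its cost $c_i$ is convex and continuous on $X_i$, and $+\infty$ elsewhere. The mean price $P$ is continuously differentiable, with $P'<0$, on a compact interval $J\subset\mathbb R_+$ containing $\sum_i X_i$. We put

$$\mathbb B:=P(J)\times P'(J).$$

The firms need not know this rectangle.

For $b<0$, the solution $q_i(a,b)$ of (2) is the unique maximizer of $ax+bx^2/2-c_i(x)$. It is therefore continuous in $(a,b)$. For $l_i\le x<u_i$,

$$q_i(a,b)>x\iff a+bx>c_i'(x+), \tag{3}$$

and the left derivative similarly decides whether $q_i(a,b)<x$. Since $x\ge0$, it follows that $q_i$ is nondecreasing in both $a$ and $b$. Also, within $\{b<0\}$, each of the sets $\{q_i>x\}$ and $\{q_i<x\}$ is given by one strict affine inequality, unless it is empty or everything.

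Let $\mathcal F_t$ represent the history before period $t=0,1,\dots$. Firm $i$ enters that period with a belief $p_i^t=(a_i^t,b_i^t)$, the prior $p_i^0\in\mathbb R^2$ being arbitrary. It plans the output $q_i^t:=q_i(p_i^t)$, or $q_i^t:=l_i$ if $b_i^t\ge0$. Write $Q^t:=\sum_i q_i^t$. The firm then receives $\mathcal F_{t+1}$-measurable signals $\hat a_i^t,\hat b_i^t$ and updates:

$$a_i^{t+1}=(1-\alpha_i^t)a_i^t+\alpha_i^t\hat a_i^t,\qquad b_i^{t+1}=(1-\beta_i^t)b_i^t+\beta_i^t\hat b_i^t. \tag{4}$$

Two assumptions are maintained, both almost surely.

**(W)** The weights $\alpha_i^t,\beta_i^t\in(0,1]$ are $\mathcal F_t$-measurable, tend to $0$, and have infinite sums over $t$. The ratios $\alpha_i^t/\alpha_j^t$ and $\beta_i^t/\beta_j^t$ are bounded in $t$ for all $i,j$.

**(O)** For every $i$,

$$E[\hat a_i^t\mid\mathcal F_t]-P(Q^t)\to0,\qquad E[\hat b_i^t\mid\mathcal F_t]-P'(Q^t)\to0,$$

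$$\sum_t\Big[(\alpha_i^t)^2\operatorname{Var}(\hat a_i^t\mid\mathcal F_t)+(\beta_i^t)^2\operatorname{Var}(\hat b_i^t\mid\mathcal F_t)\Big]<\infty.$$

The ratios in (W) need not converge and may be chosen adversarially. Assumption (O) holds in the setting of Flåm and Sandsmark, where firms see bounded unbiased realizations of price and slope and the weights are square summable.

**Theorem 1.** (Convergence without curvature conditions) *Assume* (W) *and* (O), *and that there are finitely many steady states. Suppose $\beta_i^t/\alpha_i^t\to0$ almost surely for every $i$. Then, from any priors, there is almost surely a steady state $p^*$ such that $p_i^t\to p^*$ and $q_i^t\to q_i(p^*)$ for all $i$. The limiting outputs satisfy* (1). *They form a Cournot-Nash equilibrium if each firm's expected profit is concave in its own output.*

The proof uses four lemmas. The first two are standard and do not use $\beta_i^t/\alpha_i^t\to0$.

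Define *shadow beliefs* $\bar p_i^t=(\bar a_i^t,\bar b_i^t)$ by running (4) from a point of $\mathbb B$, with the same weights, but with $P(Q^t)$ and $P'(Q^t)$ in place of the signals. They remain in $\mathbb B$.

**Lemma 1.** (Removal of noise) *Almost surely, $p_i^t-\bar p_i^t\to0$ for all $i$, and $Q^t-\sum_iq_i(\bar p_i^t)\to0$.*

**Proof.** Drop the index $i$ and write $\hat a^t=P(Q^t)+e^t+w^t$, where $w^t:=\hat a^t-E[\hat a^t\mid\mathcal F_t]$. By (O) and the martingale convergence theorem, $e^t\to0$ and $\sum_t\alpha^tw^t$ converges almost surely. Hence the tails $W^t:=\sum_{s\ge t}\alpha^sw^s$ tend to $0$. The sequence $d^t:=a^t-\bar a^t+W^t$ satisfies

$$d^{t+1}=(1-\alpha^t)d^t+\alpha^t(e^t+W^t).$$

Since $\sum_t\alpha^t=\infty$, we get $d^t\to0$. Slopes are treated in the same way. The last assertion holds because each $q_i$ is uniformly continuous on a neighborhood of $\mathbb B$. □

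From here on we fix a realization for which (W) and Lemma 1 hold. Consider any recursion

$$y_i^{t+1}=y_i^t+\lambda_i^t\,[G_i(y^t)-y_i^t+o(1)],\qquad i\in I, \tag{5}$$

that stays in a compact subset $D$ of a Euclidean space. Here $G$ is continuous, the weights tend to $0$ and have infinite sums, and $\lambda_i^t/\lambda_j^t\le C$. A *path* is a Lipschitz function $y:\mathbb R\to D$ such that, almost everywhere,

$$\dot y_i=\gamma_i(\tau)\,[G_i(y)-y_i]$$

for some measurable functions $\gamma_i:\mathbb R\to[1/C,C]$. With $\Gamma_i(s,\tau):=\int_s^\tau\gamma_i$, variation of constants gives

$$y_i(\tau)=e^{-\Gamma_i(\sigma,\tau)}y_i(\sigma)+\int_\sigma^\tau\gamma_i(s)e^{-\Gamma_i(s,\tau)}G_i(y(s))\,ds,\qquad \sigma<\tau. \tag{6}$$

So $y_i(\tau)$ is an average of $y_i(\sigma)$ and the intervening values of $G_i$. Letting $\sigma\to-\infty$ shows that it is also an average, with positive density, of all past values of $G_i$.

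**Lemma 2.** (Limit paths) *Through every cluster point of* (5) *there is a path consisting of cluster points. The set of all paths is invariant under time shifts and compact under locally uniform convergence.*

**Proof.** Fix one firm, called $1$. Place $y^t$ at time $\tau_t:=\sum_{s<t}\lambda_1^s$ and interpolate linearly. Put $\gamma_i:=\lambda_i^t/\lambda_1^t$ on $[\tau_t,\tau_{t+1})$. If $y^{t_k}$ converges, shift time by $\tau_{t_k}$. The shifted interpolations are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the shifted $\gamma_i$ converge weak-star in $L^\infty$ on bounded intervals. The integrated form of (5) then passes to the limit and yields a path. Its values are cluster points because the steps tend to $0$. The same compactness argument applies to any sequence of paths, and shift invariance is clear. □

The next lemma handles price learning. Its sign hypothesis is made flexible enough to serve in Section 3 as well.

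**Lemma 3.** (Negative feedback) *Let $g_i:J\to\mathbb B$ be continuous and put $r_i:=q_i\circ g_i$. Suppose there are nonincreasing functions $R_i:J\to\mathbb R$ with*

$$\operatorname{sign}(r_i(Q)-x)=\operatorname{sign}(R_i(Q)-x)\quad\text{whenever } x\le Q. \tag{7}$$

*Take $D=\mathbb B^n$ and $G_i(p):=g_i\big(\sum_jq_j(p_j)\big)$. Then every path is constant. Its total output is the unique solution $Q^*$ of $Q=\sum_iR_i(Q)$, and $p_i=g_i(Q^*)$.*

**Proof.** Write $q_i(\tau)$ and $Q(\tau)$ for outputs along a path. Since $q_i(\tau)\le Q(\tau)$, we may use (7) with $x=q_i(\tau)$. We first note:

(∗) If $R_i(Q(\tau))>q_i(\tau)$, then $q_i(\sigma)\le q_i(\tau)$ for all $\sigma<\tau$ close to $\tau$. Likewise, if $R_i(Q(\tau))<q_i(\tau)$, then $q_i(\sigma)\ge q_i(\tau)$ for all such $\sigma$.

For the first statement, put $x:=q_i(\tau)$. By (7) and continuity, $g_i(Q(s))$ lies in the half-plane $\{q_i>x\}$ for $s\in[\sigma,\tau]$. If $p_i(\sigma)$ also lay there, then so would $p_i(\tau)$ by (6), which is false. The second statement is symmetric.

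Fix a path and let $\bar Q$ be the supremum of its total output. Let $\mathcal W$ be the compact, shift invariant set of paths along which $Q\le\bar Q$.

We claim that $q_i\ge R_i(\bar Q)$ along every path in $\mathcal W$. Let $x$ be the least value of $q_i$ over $\mathcal W$, attained by some path at time $0$, and suppose $x<R_i(\bar Q)$. Whenever $q_i(\tau)=x$ on that path, we have $R_i(Q(\tau))>x$. By (∗) and minimality, $q_i=x$ on an interval to the left of $\tau$. By continuity, then, $q_i=x$ on $(-\infty,0]$. Now (7) puts $g_i(Q(s))$ in $\{q_i>x\}$ for every $s\le0$. By (6), $q_i(0)>x$, a contradiction.

Next choose a path in $\mathcal W$ with $Q(0)=\bar Q$, and consider any $\tau$ with $Q(\tau)=\bar Q$. Each firm has $q_i(\sigma)\ge q_i(\tau)$ for $\sigma<\tau$ close to $\tau$. This follows from the claim if $q_i(\tau)=R_i(\bar Q)$, and from (∗) if $q_i(\tau)>R_i(\bar Q)$. Thus $Q(\sigma)=\bar Q$ for such $\sigma$, and so $Q=\bar Q$ on $(-\infty,0]$. By (6), $p_i(0)=g_i(\bar Q)$. Hence $q_i(0)=r_i(\bar Q)$, and (7) gives $q_i(0)=R_i(\bar Q)$. Therefore $\bar Q=\sum_iR_i(\bar Q)$.

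The symmetric argument shows that the infimum of total output solves the same equation. That equation has at most one solution, so total output is constant. By (6), so are the beliefs. □

Slope learning is different. When $P'$ is not monotone, the feedback is negative in some regions and positive in others. The next lemma needs no sign. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 4.** (Averaging one signal at different speeds) *Let $K$ be a compact interval. Let $S:K^n\to J$ be continuous and nondecreasing in each argument, and let $f:J\to K$ be continuous. Suppose*

$$\varphi(\theta):=f(S(\theta\mathbf 1))$$

*has finitely many fixed points. Let $y^t\in K^n$ and $v^t\in K$ satisfy*

$$y_i^{t+1}=(1-\beta_i^t)y_i^t+\beta_i^tv^t,\qquad v^t-f(S(y^t))\to0,$$

*with weights as in* (W). *Then $y^t\to\theta\mathbf 1$ for some fixed point $\theta$ of $\varphi$.*

**Proof.** Let $\Omega$ be the set of cluster points of $(y^t)$. Put

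$$m:=\liminf_t\min_iy_i^t,\qquad M:=\limsup_t\max_iy_i^t.$$

If $m=M$, then $y^t\to M\mathbf 1$ and $v^t\to\varphi(M)$. Since the weights have infinite sums, $M=\varphi(M)$ and we are done. So suppose $m<M$.

*Step 1: $f(S(y))\le M$ for all $y\in\Omega$.* The sequence $s^t:=S(y^t)$ has increments tending to $0$, so its cluster set is an interval $[s_-,s_+]$. This interval is not a point. If it were, $v^t$ would converge, and every $y_i^t$ would converge to the same limit.

Suppose $f>M$ somewhere on $[s_-,s_+]$. Then there are $\eta>0$ and $s_-<s'<s''<s_+$ with $f>M+2\eta$ on $[s',s'']$. For large $t$, if $s^t\in[s',s'']$, then $v^t>M+\eta>y_i^t$ for every $i$. All coordinates then rise, so $s^{t+1}\ge s^t$. Moreover, the increments of $s^t$ are eventually smaller than $s''-s'$ in absolute value. Hence, for large $t$, $s^t\ge s'$ implies $s^{t+1}\ge s'$. This contradicts $s_-<s'<s_+$.

*Step 2: the only point of $\Omega$ with a coordinate equal to $M$ is $M\mathbf 1$, and $\varphi(M)=M$.* Such a point $y$ exists by the definition of $M$; say $y_i=M$. By Lemma 2 there is a path in $\Omega$ with $y(0)=y$. The continuous function $v(\tau):=f(S(y(\tau)))$ is at most $M$ by Step 1. By (6), $M$ is an average of $v$ over $(-\infty,0]$ with positive density. So $v=M$ on that half-line. Applying (6) to the other coordinates gives $y=M\mathbf 1$. Thus $\varphi(M)=v(0)=M$.

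*Step 3: the sequence cannot both approach and leave $M\mathbf 1$ infinitely often.* Monotonicity of $S$ and the intermediate value theorem give

$$y\in[\theta_1,\theta_2]^n\ \Longrightarrow\ f(S(y))=\varphi(\theta')\ \text{ for some }\theta'\in[\theta_1,\theta_2]. \tag{8}$$

Since $M$ is an isolated fixed point, there is $\theta_0\in(m,M)$ such that $\varphi(\theta)-\theta$ has a constant nonzero sign on $[\theta_0,M)$.

Suppose the sign is positive. Because $M\mathbf 1\in\Omega$ and $m<\theta_0$, there are infinitely many $t$ with

$$\min_iy_i^t\ge\theta_0>\min_iy_i^{t+1}.$$

At those times $v^t<\theta_0$. A cluster point $y$ along them lies in $[\theta_0,M]^n$ and has $f(S(y))\le\theta_0$. But $\varphi>\theta_0$ on $[\theta_0,M]$, contradicting (8).

Suppose the sign is negative. By Step 2 and compactness, there is $\theta_1\in(\theta_0,M)$ such that every $y\in\Omega$ with $\max_iy_i\ge\theta_1$ has $\min_iy_i\ge\theta_0$. Some point of $\Omega$ has least coordinate $m$, and so its greatest coordinate is below $\theta_1$. Since also $M\mathbf 1\in\Omega$, there are infinitely many $t$ with

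$$\max_iy_i^t\le\theta_1<\max_iy_i^{t+1}.$$

At those times $v^t>\theta_1$. A cluster point $y$ along them has $\max_iy_i=\theta_1$, hence lies in $[\theta_0,\theta_1]^n$, and has $f(S(y))\ge\theta_1$. But $\varphi<\theta_1$ on $[\theta_0,\theta_1]$, again contradicting (8). □

**Proof of Theorem 1.** Put $K:=P'(J)$. For a profile of slope beliefs $b\in K^n$, let $S(b)$ be the solution $Q\in J$ of

$$Q=\sum_iq_i(P(Q),b_i). \tag{9}$$

The right side is a continuous nonincreasing map of $J$ into itself, so there is exactly one solution. The function $S$ is continuous because its graph is closed and $J$ is compact. It is nondecreasing because the right side of (9) is nondecreasing in $b$.

By Lemma 1 and $\beta_i^t=o(\alpha_i^t)$, the shadow beliefs satisfy (5) with

$$\lambda_i^t=\alpha_i^t,\qquad G_i(p)=\Big(P\big(\textstyle\sum_jq_j(p_j)\big),\ b_i\Big).$$

Take a cluster point $(a_i,b_i)_{i\in I}$ and a path through it. The slopes are constant along this path. So Lemma 3 applies with $g_i(Q)=(P(Q),b_i)$ and $R_i=r_i$, which is nonincreasing. It shows that total output at the cluster point is $S(b)$ and that $a_i=P(S(b))$. As this holds at every cluster point,

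$$Q^t-S(\bar b^t)\to0,\qquad \bar a_i^t-P(S(\bar b^t))\to0. \tag{10}$$

Now apply Lemma 4 with $y^t=\bar b^t$, $f=P'$ and $v^t=P'(Q^t)$. If $\varphi(\theta)=\theta$, then $(P(S(\theta\mathbf 1)),\theta)$ is a steady state, so $\varphi$ has finitely many fixed points. Hence $\bar b^t\to\theta\mathbf 1$ for one of them. By (10) and Lemma 1, every $p_i^t$ converges to the corresponding steady state $p^*$, and $q_i^t\to q_i(p^*)$. Finally, (1) is sufficient for optimality when profits are concave in own output. □

A firm can produce its own slope signal by the one-measurement device of Spall (1997). In period $t$ it tosses a fair coin $\sigma_i^t=\pm1$ and delivers

$$x_i^t:=(1-\delta_i^t)q_i^t+\delta_i^t\zeta_i^t,\qquad \zeta_i^t:=\begin{cases}u_i&\text{if }\sigma_i^t=1,\\ l_i&\text{if }\sigma_i^t=-1,\end{cases}$$

where $\delta_i^t\in(0,1]$ is $\mathcal F_t$-measurable. It sees only the realized price $\pi^t:=\tilde P(\xi^t,\sum_jx_j^t)$, where $E\tilde P(\xi^t,Q)=P(Q)$. It sets

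$$\hat a_i^t:=\pi^t,\qquad \hat b_i^t:=\frac{2\sigma_i^t\,\pi^t}{\delta_i^t(u_i-l_i)}. \tag{11}$$

**Corollary 1.** (Learning from prices alone) *Suppose the shock $\xi^t$ and the coins of period $t$ are mutually independent and independent of $\mathcal F_t$, and that $E\tilde P(\xi^t,Q)^2$ is bounded in $t$ and $Q$. Suppose there are finitely many steady states,* (W) *holds, and almost surely, for all $i$,*

$$\beta_i^t/\alpha_i^t\to0,\qquad\delta_i^t\to0,\qquad\sum_t\big[(\alpha_i^t)^2+(\beta_i^t/\delta_i^t)^2\big]<\infty.$$

*Then the conclusions of Theorem 1 hold with the signals* (11), *and $x_i^t\to q_i(p^*)$.*

**Proof.** Condition on $\mathcal F_t$ and on the rivals' coins. Put $Y:=(1-\delta_i^t)q_i^t+\sum_{j\ne i}x_j^t$. The conditional mean of $\hat b_i^t$ is

$$\frac{P(Y+\delta_i^tu_i)-P(Y+\delta_i^tl_i)}{\delta_i^t(u_i-l_i)}.$$

This is the value of $P'$ at a point within $\sum_j\delta_j^t(u_j-l_j)$ of $Q^t$. Delivered supply lies within the same distance of $Q^t$. So both biases vanish by uniform continuity. The conditional variances are $O(1)$ and $O((\delta_i^t)^{-2})$, which gives (O). □

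For instance, each firm may choose $\alpha_i^t$, $\beta_i^t$ and $\delta_i^t$ of exact orders $t^{-2/3}$, $t^{-1}$ and $t^{-1/4}$, with its own fluctuating coefficients. No knowledge of the market is needed to set them.

Finiteness of the set of steady states is also assumed by Flåm and Sandsmark. It is the typical case.

**Proposition 1.** (Generic finiteness) *If $P'$ is Lipschitz, then for almost every $s\in\mathbb R$ the market with mean price $P+s$ has finitely many steady states.*

**Proof.** Let $H$ be the set of pairs $(Q,s)\in J\times\mathbb R$ with $Q=\sum_iq_i(P(Q)+s,P'(Q))$. Take $(Q,s)$ and $(Q',s')$ in $H$ with $Q<Q'$. Some firm has corresponding outputs $x<x'$. Monotonicity of its subdifferential gives

$$P(Q')+s'+P'(Q')x'\ge P(Q)+s+P'(Q)x.$$

Hence $s'-s\ge(P'(Q)-P'(Q'))x\ge-L(Q'-Q)$ for a constant $L$. The shear $(Q,s)\mapsto(Q,s+LQ)$ therefore maps $H$ to a monotone subset of the plane. So bounded parts of $H$ have finite one-dimensional Hausdorff measure. A plane set of finite such measure meets almost every horizontal line in finitely many points (Federer, 1969, 2.10.25). □

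## 3. LEARNING AT ONE SPEED

Now let $\alpha_i^t=\beta_i^t$. This is the rule of Flåm and Sandsmark with private priors and private weights. We keep $P$ and $J$ fixed, with $J$ of positive length. An *industry* is any finite family of firms, as in Section 2, with $\sum_iX_i\subset J$ and each $c_i$ nondecreasing on $X_i$.

**Theorem 2.** (The demand curves for which one speed suffices) *Let $P$ be twice continuously differentiable on $J$, with $P'<0$. The following are equivalent.*

(i) *For all $Q\in J$ and $0\le x\le Q$,*

$$P(Q)+xP'(Q)\ge0\ \Longrightarrow\ P'(Q)+xP''(Q)\le0. \tag{12}$$

(ii) *In every industry, for all priors, and for all weights $\alpha_i^t=\beta_i^t$ and signals satisfying* (W) *and* (O), *beliefs converge almost surely to a common steady state.*

*Under* (i) *each industry has a unique steady state. If* (i) *fails, there is an industry with a unique equilibrium and profits strictly concave in own output, in which outputs fail to converge for some priors, exact observations, and some deterministic weights of exact order $1/t$.*

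**Proof.** *Sufficiency.* Assume (i), and put $g_i:=(P,P')$ and $r_i:=q_i\circ g_i$. We claim that

$$r_i(Q)\le Q<Q'\ \Longrightarrow\ r_i(Q')\le r_i(Q). \tag{13}$$

If not, put $x:=r_i(Q)$ and $\psi(s):=P(s)+xP'(s)$. By (3), $\psi(Q)\le c_i'(x+)<\psi(Q')$. So at some $s\in(Q,Q')$ we have both $\psi(s)>c_i'(x+)\ge0$ and $\psi'(s)>0$. Since $x\le s$, this contradicts (12).

Let $Q_i$ be the least $Q\in J$ with $r_i(Q)\le Q$. It exists because $r_i$ is continuous and $r_i\le\max J$. By (13), $r_i(Q)\le Q$ for all $Q\ge Q_i$, and

$$R_i(Q):=r_i(\max\{Q,Q_i\})$$

is nonincreasing. If $Q<Q_i$, then $r_i(Q)>Q$ and, by continuity, $R_i(Q)=Q_i>Q$. So (7) holds.

By Lemmas 1, 2 and 3, every cluster point of the beliefs has $p_i=(P(Q^*),P'(Q^*))$ for all $i$, with total output $Q^*$. This gives convergence to a steady state. Every steady state defines a constant path, so Lemma 3 also gives uniqueness.

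*Necessity.* Suppose (12) fails at some $(x,Q)$. Then $x>0$. Lowering $x$ slightly and then perturbing $Q$, we find $Q_0$ in the interior of $J$ and $0<x_0<Q_0$ with

$$P(Q_0)+x_0P'(Q_0)>0,\qquad P'(Q_0)+x_0P''(Q_0)>0.$$

*The industry.* Put $h:=-P'(Q_0)$ and choose $\kappa>0$ such that

$$\rho:=\frac{P'(Q_0)+x_0P''(Q_0)}{h+\kappa}\in(0,1).$$

There are one large firm $L$ and $2k+1$ small firms $j=-k,\dots,k$. At the reference profile $q^*$, firm $L$ produces $x_0$ and each small firm produces $x_1:=(Q_0-x_0)/(2k+1)$. Take $k$ so large that

$$x_1<x_0,\qquad \omega:=1-\frac{x_1P''(Q_0)}{h}>\frac12,\qquad\rho\,(k-1)>\frac32. \tag{14}$$

Let the marginal costs be

$$c_L'(x)=P(Q_0)-hx_0+\kappa(x-x_0),\qquad c_j'(x)=P(Q_0)-hx_1.$$

They are positive at $q^*$. The marginal profits $\mu_i(q):=P(Q)+P'(Q)q_i-c_i'(q_i)$ vanish there. With $Z:=\sum_iz_i$,

$$\begin{aligned}\mu_L(q^*+z)&=(h+\kappa)(\rho Z-z_L)+o(|z|),\\ \mu_j(q^*+z)&=h(-\omega Z-z_j)+o(|z|).\end{aligned} \tag{15}$$

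Let each $X_i$ be a short interval centered at $q_i^*$. Then $X_i\subset\mathbb R_+$, $\sum_iX_i\subset J$, costs are increasing, and $\partial\mu_i/\partial q_i<0$ on $\prod_iX_i$. Before truncation to $X_i$, the function $Q\mapsto q_i(P(Q),P'(Q))$ is continuously differentiable. Its derivative at $Q_0$ is $\rho<1$ for the large firm and $-\omega<0$ for the others. So, for short enough intervals, $Q-\sum_iq_i(P(Q),P'(Q))$ is strictly increasing on $\sum_iX_i$. Thus $q^*$ is the only equilibrium.

*A closed circuit.* Write $z_j=w_j-\omega j$ for the small firms, so that $Z=z_L+\sum_jw_j$. Up to positive factors, the linear terms in (15) are

$$\rho Z-z_L\quad\text{for }L,\qquad\qquad\omega(j-Z)-w_j\quad\text{for }j.$$

Start at $z_L=-3/2$ with all $w_j=-1/2$, and make the following moves.

1. For $j=-k,\dots,k$ in turn, raise $w_j$ to $1/2$. During this move $Z=j-3/2+w_j\le j-1$, so the mover's term is at least $\omega-1/2>0$.
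2. Raise $z_L$ to $3/2$. Here $Z\ge k-1$, so the mover's term is at least $\rho(k-1)-3/2>0$.
3. For $j=k,\dots,-k$ in turn, lower $w_j$ to $-1/2$. Here $Z=j+3/2+w_j\ge j+1$, so the mover's term is at most $1/2-\omega<0$.
4. Lower $z_L$ to $-3/2$. Here $Z\le1-k$, so the mover's term is at most $3/2-\rho(k-1)<0$.

This is a closed polygon with $2n$ edges. Map it by $z\mapsto q^*+\varepsilon z$. For small $\varepsilon>0$ the image lies in the interior of $\prod_iX_i$. By (15), on each closed edge the mover's true marginal profit is nonzero and points in the direction of the move. Fix $d\in(0,\varepsilon)$ such that both properties persist on the closed $d$-neighborhood of each edge, in the maximum norm.

*The weights.* Let observations be exact. Take $b_i^0=P'(Q_0)$, and choose $a_i^0$ so that $q^0$ is the first vertex. Write $\lambda_i^t$ for firm $i$'s weight and $\kappa_i:=c_i''$. From (2) and (4), as long as outputs are interior,

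$$q_i^{t+1}-q_i^t=\frac{\lambda_i^t\,\mu_i(q^t)}{\kappa_i-b_i^{t+1}}. \tag{16}$$

The denominators lie between positive constants, since $b_i^{t+1}\in P'(J)$. So there are $C_1,C_2>0$ such that, within distance $d$ of an edge, its mover advances by at least $C_1\lambda_i^t$, and no firm $i$ moves by more than $C_2\lambda_i^t$.

Let the firms take turns in the order of the polygon. In period $t$, the current mover has weight $1/(t+T)$ and every other firm has weight $\eta/(t+T)$, where $T\ge1$ and $0<\eta<1$. A turn ends as soon as the mover's output reaches or passes its value at the end of the edge.

As long as the profile stays within $d$ of the current edge, the sum of $1/(t+T)$ over any one turn is at most

$$\Lambda:=1+(3\varepsilon+d)/C_1.$$

A firm ends its turn within $C_2/T$ of its target. Fewer than $2n$ turns pass before its next turn, or before its first, and meanwhile it drifts by at most $2n\Lambda C_2\eta$. Choose $T$ and $\eta$ so that

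$$C_2/T+2n\Lambda C_2\eta<d.$$

By induction, the profile given by (16) stays within $d$ of the current edge forever, and in particular stays interior. Every turn ends because $\sum_t1/(t+T)=\infty$. So outputs go around the polygon infinitely often and do not converge. There is no noise, so the weights are deterministic. They satisfy (W), and (ii) fails. □

The counterexample uses narrow output ranges and relative speeds that vary over time. Theorem 2 makes no claim that (12) is necessary when relative speeds are constant.

## 4. EXAMPLES

**4.1. Familiar demand curves.** Condition (12) holds if $P'+QP''\le0$, which is the condition of Novshek (1985) and includes concave demand. It also holds if $P$ is positive and log-concave, as in Amir (1996). Indeed, the premise of (12) says $x\le P/|P'|$, so where $P''>0$ we get

$$P'+xP''\le\frac{PP''-(P')^2}{|P'|}\le0.$$

For these curves and nondecreasing costs, the rule of Flåm and Sandsmark needs neither a common prior nor common weights.

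Every isoelastic curve $P(Q)=Q^{-\nu}$, $\nu>0$, on $J\subset(0,\infty)$ violates (12). To see this, take $Q/(1+\nu)<x<\min\{Q,Q/\nu\}$. So learning at one speed can cycle. In the same industry, learning at two speeds converges for all weights allowed by Theorem 1. The case $\nu=1$ includes lottery contests in which total effort is bounded away from zero.

**4.2. An equilibrium that is unstable under best responses.** Let $P(Q)=1+Q^{-3}$. Two large firms have constant marginal cost $0.575$, and two small firms have $1.925$. Condition (1) holds at the outputs

$$(0.475,\ 0.475,\ 0.025,\ 0.025),$$

where $Q=1$, $P'=-3$ and $P''=12$. Let the output ranges be centered at these values, with half-width $d$ for the large firms and $2d$ for the small ones.

For small $d$, profits are strictly concave in own output. At $Q=1$, the functions $q_i(P(Q),P'(Q))$ have slope $0.9$ for the large firms and $-0.9$ for the small ones. The large firms reach their bounds first as $Q$ moves away from $1$. So the sum of these functions has slope below $1$ throughout, and the equilibrium is unique.

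The best replies have slopes $9$ and $-9/19$. Let $U$ and $V$ be the total deviations of the large and small firms. Continuous best-response dynamics with equal speeds has the linearization

$$\dot U=8U+18V,\qquad\dot V=-\tfrac{18}{19}U-\tfrac{28}{19}V.$$

Its trace is positive, so the equilibrium is unstable. No rescaling of payoffs makes the game monotone, because the large firms' block of the Jacobian of marginal profits has determinant $0.3^2-5.7^2<0$. Yet by Corollary 1, firms that see only noisy prices converge to this equilibrium almost surely.

## 5. EXTENSIONS

The proof of Theorem 1 never uses that one parameter is the derivative of the other, or that actions are aggregated by addition. So it applies to other games felt through two parameters.

Let player $i$ respond to the belief $(a,b)$ with an action $q_i(a,b)$ in a compact interval $X_i$. Let actions be aggregated by $A:\prod_iX_i\to J$, and let the true parameters be $f_1(Q)$ and $f_2(Q)$, where $Q=A(q)$. A steady state is a belief $p$ with $p=(f_1(Q),f_2(Q))$ and $Q=A((q_i(p))_{i\in I})$. Beliefs follow (4), and (O) is read with $(f_1,f_2)$ in place of $(P,P')$.

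**Theorem 3.** (Games felt through two parameters) *Suppose $A$ is continuous and nondecreasing in each action, $f_1$ and $f_2$ are continuous, and $f_1$ is nonincreasing. Suppose each $q_i$ is measurable, and is continuous and nondecreasing in both arguments on a neighborhood of $f_1(J)\times f_2(J)$. Assume* (W), (O), *finitely many steady states, and $\beta_i^t/\alpha_i^t\to0$ almost surely for all $i$. Then all beliefs converge almost surely to a common steady state.*

**Proof.** Lemmas 1, 2 and 4 apply unchanged, with $\mathbb B=f_1(J)\times f_2(J)$. Lemma 3 is needed only for $g_i(Q)=(f_1(Q),b_i)$ with $R_i=r_i$, so the restriction $x\le Q$ in (7) plays no role. By (6), the second coordinate of $p_i$ then equals $b_i$ along every path. The relevant sets $\{q_i>x\}$ and $\{q_i<x\}$ are therefore given by strict inequalities in $a$, and the averaging arguments remain valid. The sum entered that proof only as a continuous nondecreasing function, so it may be replaced by $A$. Finally, define $S(b)$ by $Q=A((q_i(f_1(Q),b_i))_{i\in I})$ and conclude as for Theorem 1, with $f=f_2$. □

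For example, take payoffs $q_iF(Q)+V(Q)-c_i(q_i)$, where $Q=\sum_iq_i$ and costs are as in Section 2. Here players share a surplus and also enjoy a public good. Let $F$ and $V$ be continuously differentiable, with $F'<0$ and $F+V'$ nonincreasing. Then $f_1=F+V'$ and $f_2=F'$, with responses given by (2), satisfy the structural hypotheses of Theorem 3.

The arguments give no rate of convergence and do not say which of several steady states is selected. They use bounded ratios between different firms' weights, and we leave open how far that assumption can be weakened.

## REFERENCES

[1] al-Nowaihi, A. and P. L. Levine (1985). The stability of the Cournot oligopoly model: a reassessment, *Journal of Economic Theory* 35, 307-321.

[2] Amir, R. (1996). Cournot oligopoly and the theory of supermodular games, *Games and Economic Behavior* 15, 132-148.

[3] Benaïm, M. (1996). A dynamical system approach to stochastic approximations, *SIAM Journal on Control and Optimization* 34, 437-472.

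[4] Bervoets, S., M. Bravo and M. Faure (2020). Learning with minimal information in continuous games, *Theoretical Economics* 15, 1471-1508.

[5] Borkar, V. S. (1997). Stochastic approximation with two time scales, *Systems & Control Letters* 29, 291-294.

[6] Borkar, V. S. (1998). Asynchronous stochastic approximations, *SIAM Journal on Control and Optimization* 36, 840-851.

[7] Bravo, M., D. Leslie and P. Mertikopoulos (2018). Bandit learning in concave N-person games, *Advances in Neural Information Processing Systems* 31.

[8] Dubey, P., O. Haimanko and A. Zapechelnyuk (2006). Strategic complements and substitutes, and potential games, *Games and Economic Behavior* 54, 77-94.

[9] Elkind, E., A. Ghosh and P. W. Goldberg (2024). Continuous-time best-response and related dynamics in Tullock contests with convex costs, arXiv:2402.08541.

[10] Federer, H. (1969). *Geometric Measure Theory*, Springer, Berlin.

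[11] Flåm, S. D. and M. Sandsmark (2000). Learning to face stochastic demand, manuscript dated September 11, 2000.

[12] Germano, F. and G. Lugosi (2007). Global Nash convergence of Foster and Young's regret testing, *Games and Economic Behavior* 60, 135-154.

[13] Ghosh, A. (2026). Continuous best-response dynamics in concave games, arXiv:2612.39751.

[14] Grossberg, S. (1978). Competition, decision, and consensus, *Journal of Mathematical Analysis and Applications* 66, 470-493.

[15] Hahn, F. H. (1962). The stability of the Cournot oligopoly solution, *Review of Economic Studies* 29, 329-331.

[16] Kukushkin, N. S. (2004). Best response dynamics in finite games with additive aggregation, *Games and Economic Behavior* 48, 94-110.

[17] Murphy, F. H., H. D. Sherali and A. L. Soyster (1982). A mathematical programming approach for determining oligopolistic market equilibrium, *Mathematical Programming* 24, 92-106.

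[18] Novshek, W. (1985). On the existence of Cournot equilibrium, *Review of Economic Studies* 52, 85-98.

[19] Spall, J. C. (1997). A one-measurement form of simultaneous perturbation stochastic approximation, *Automatica* 33, 109-112.

[20] Thorlund-Petersen, L. (1990). Iterative computation of Cournot equilibrium, *Games and Economic Behavior* 2, 61-75.

[21] Wu, M., S. Amin and A. Ozdaglar (2022). Convergence and stability of coupled belief-strategy learning dynamics in continuous games, arXiv:2206.05637.
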